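# Critical Mass in Leading Large Ad Hoc Teams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ad hoc agent can lead one best response teammate to the optimal joint action, but a larger team may be trapped for good. We ask how many leaders are enough when nobody knows who they are. We study large dense teams, in which each of $N$ agents has $k$ actions and the utility is an average of bounded interactions among $d$ agents. Each agent is independently a best responder with probability $q$, and otherwise follows a shared protocol. Call $q$ *tolerable* if every sufficiently large team can be led, from any start and with high probability, to a long-run utility arbitrarily close to the optimum.

For pairwise interactions and teammates who remember one round, we prove that the threshold is exactly $q=1/(2(k-1))$. For three-way interactions and the same teammates, no $q>0$ is tolerable. Memory restores a threshold: for even $d\ge4$, in the limit of long memory, it is exactly $\xi_d/(k-1)$, where $\xi_d$ is the smallest node of the $(d/2)$-point Gauss–Legendre rule on $[0,1]$. One algorithm attains all the positive results, in time polynomial in $N$ when the other parameters are fixed. For every $q$, it also nearly matches what fully informed leaders can guarantee against approximate best responders.

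**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Theory

**Keywords:** Ad hoc teamwork; best response dynamics; critical mass

## 1. INTRODUCTION

Members of an ad hoc team share a goal, but were not built to work with one another [14]. In the problem of *leading* such a team [15, 2], some members are *best response* (br) agents, which react myopically to recent play. The others are *ad hoc* (ah) agents, which plan ahead and can influence the team only through their own actions.

Agmon, Barrett and Stone [1] considered teammates whose identity, ah or br, is unknown. They showed that a team of four can pass a *point of no return*, after which the optimum is unreachable. Their algorithm, REACT, builds a graph for each combination of identities, and they left open whether this exponential growth can be avoided. Two questions therefore arise for large teams. *How many ah agents make permanent traps impossible? Can they lead efficiently when every identity is uncertain?*

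We study both questions for dense teams with interactions of bounded order. The interactions are otherwise arbitrary: we assume no symmetry, concavity or complementarity.

Our main result, Theorem 1, gives exact thresholds for the first question. They are illustrated in Table 1. The closest result we know is the threshold of one half for two-action party affiliation games, due to Balcan, Blum and Mansour [3]. Beyond that case the answer changes in unexpected ways. In particular, longer memory can make teammates *easier* to lead, because leaders can use it to make them evaluate a quadrature formula.

| Order and memory | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|
| $d=2$, one round | 50% | 75% | 83.3% |
| $d\ge3$, one round | 100% | 100% | 100% |
| $d=4$, long-memory limit | 78.9% | 89.4% | 93.0% |
| $d=6$, long-memory limit | 88.7% | 94.4% | 96.2% |

Table 1: *The critical fraction of ah agents for leading every large dense team arbitrarily close to its optimum.*

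For the second question we introduce the algorithm OFFSET. Theorem 2 shows that it asymptotically loses nothing to unknown identities, compared with any fully informed plan that withstands small errors by the br agents.

## 2. BACKGROUND

There are $N$ agents, each with actions $A=\{0,\dots,k-1\}$, where $k\ge2$. A *team of order $d\ge2$* has the joint utility

$$u(x)=\frac1{N^d}\sum_{i_1,\dots,i_d\in[N]}W_{i_1\dots i_d}(x_{i_1},\dots,x_{i_d}),\qquad |W|\le1 .$$

Terms may ignore some of their arguments, so lower orders are included. By averaging, we may take $W$ to be symmetric under permutations of the $d$ agent–action pairs. We write $u^*=\max u$. All errors are additive on this scale, which is why the model describes dense teams.

Agents act simultaneously in rounds $t=1,2,\dots$, after a fixed initial history $x^{1-m},\dots,x^0$. The *score* of action $a$ for agent $i$ in round $t$ is

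$$\sigma_i(a)=\frac N{dm}\sum_{r=1}^m u(a,x^{t-r}_{-i}).$$

The normalization keeps score differences bounded as $N$ grows. A br agent with memory $m$ plays the action of highest score, breaking ties toward the smallest index. The br agents of [1] have $m=1$. An action is *$\gamma$-best* if its score is within $\gamma$ of the highest.

Each agent is br with probability $q\in(0,1)$ and ah otherwise, independently and once and for all. An ah agent knows $W$, $m$ and $q$, and observes the joint actions. It is not told the other identities. A *protocol* prescribes each agent an action as a function of the history, and only ah agents follow it. Its *long-run utility* is $\liminf_T\frac1T\sum_{t\le T}u(x^t)$.

We call $q$ *tolerable* for $(k,d,m)$ if for every $\varepsilon>0$ there is an $N_0$ with the following property. For every team of order $d$ with $N\ge N_0$ agents and every initial history, some protocol has long-run utility at least $u^*-\varepsilon$ with probability at least $1-\varepsilon$.

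The $n$-point Gauss–Legendre rule [16] has nodes $0<\nu_1<\dots<\nu_n<1$, symmetric about $1/2$, and weights $\omega_j>0$. It satisfies $\int_0^1P=\sum_j\omega_jP(\nu_j)$ for all polynomials $P$ of degree below $2n$. Put $\xi_{2n}=\nu_1$. Thus $\xi_2=1/2$, $\xi_4=(1-1/\sqrt3)/2$, and $\xi_d=\Theta(d^{-2})$.

**Theorem 1.**

*(a) Let $d=2$ and $m=1$. Then $q$ is tolerable if $q<\frac1{2(k-1)}$, and is not tolerable if $q>\frac1{2(k-1)}$.*

*(b) For $d\ge3$ and $m=1$, no $q>0$ is tolerable. For $d=3$ and $m=2$, every $q<\frac1{5(k-1)}$ is tolerable.*

*(c) Let $d\ge4$ be even. If $q<\frac{\xi_d}{k-1}$, then $q$ is tolerable for all $m\ge m_0(k,d,q)$. If $q>\frac{\xi_d}{k-1}$, then $q$ is not tolerable for any $m$.*

*The positive statements are attained by OFFSET. The negative statements hold even if all identities are known.*

When $q$ is not tolerable, we need a different benchmark. Suppose the ah agents know all identities. Suppose also that in each round an adversary first announces a $\gamma$-best action for every br agent, which that agent then plays. Let $V_\gamma$ be the long-run utility that the ah agents can guarantee from the given initial history. This is a robust version of the value of the optimal steady cycle of [2].

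**Theorem 2.** *Fix $k,d,m,q$ and $\gamma,\varepsilon>0$. OFFSET is deterministic, and uses a number of arithmetic operations polynomial in $N$ for preprocessing and for each round. For every sufficiently large team of order $d$ and every initial history, its long-run utility is at least $V_\gamma-\varepsilon$ with probability $1-e^{-\Omega(N)}$.*

Section 3 presents the algorithm and proves Theorem 2. Sections 4 and 5 prove the two halves of Theorem 1.

## 3. LEADING WITH MANY UNCERTAIN TEAMMATES

We replace the team by a game whose size is bounded independently of $N$, and then show that real play can track this game forever. Throughout, set

$$\eta=\frac{\min\{1,\gamma,\varepsilon\}}{50d}.$$

### 3.1 Grouping agents into roles

Consider a partition of the agents into *roles* $C_1,\dots,C_L$, with $\mu_c=|C_c|/N$. Let $c(i)$ be the role of agent $i$. A *state* $z\in Z=\Delta(A)^L$ gives each role a distribution over actions. We use the norm $\|z\|=\sum_{c,a}\mu_c|z_c(a)|$. The empirical state of a joint action $x$ is denoted by $z(x)$.

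Let $\bar W_{c_1\dots c_d}$ be the average of $W_{i_1\dots i_d}$ over $C_{c_1}\times\dots\times C_{c_d}$. Define

$$g_i(a;x)=\frac1{N^{d-1}}\sum_{i_2,\dots,i_d}W_{i\,i_2\dots i_d}(a,x_{i_2},\dots,x_{i_d}),$$

$$f_c(a;z)=\sum_{c_2,\dots,c_d}\ \sum_{a_2,\dots,a_d}\bar W_{c\,c_2\dots c_d}(a,a_2,\dots,a_d)\prod_{j=2}^d\mu_{c_j}z_{c_j}(a_j),$$

and $F(z)=\sum_{c,a}\mu_cz_c(a)f_c(a;z)$. Since $|\bar W|\le1$, each $f_c(a;\cdot)$ is $(d-1)$-Lipschitz and $F$ is $d$-Lipschitz. By symmetry, the derivative of $F$ at $z$ in direction $v$ is $d\sum_{c,a}\mu_cf_c(a;z)v_c(a)$.

The next lemma is a form of the weak regularity lemma of Frieze and Kannan [9]. We include a deterministic proof, so that all ah agents compute the same roles.

**Lemma 3.** *One can find, in time polynomial in $N$, a partition into at most $L(k,d,\eta)$ roles such that every joint action $x$ satisfies*

$$|u(x)-F(z(x))|\le\eta^2,\qquad \frac1N\sum_{i,a}\big|g_i(a;x)-f_{c(i)}(a;z(x))\big|\le\eta^2 .$$

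*Proof.* Give $\Omega=[N]\times A$ the uniform probability measure. View $W$ as the kernel of an operator $T:L^2(\Omega^{d-1})\to L^2(\Omega)$, whose Hilbert–Schmidt norm is at most 1. The columns $\psi_\omega=T(W(\omega,\cdot))$ of the kernel of $TT^*$ are bounded by 1. Let $P$ be the projection that averages over each role, separately for each action. Put $\theta=(\eta^2/(dk^d))^2$.

Start with one role. While some column has $\|(I-P)\psi_\omega\|_2>\theta$, split the roles so that each $\psi_\omega(\cdot,a)$ varies by at most $\theta/2$ within a role. This multiplies the number of roles by at most $(4/\theta+1)^k$. The new projection $P'$ satisfies

$$\|(P'-P)T\|_{HS}\ge\|(P'-P)\psi_\omega\|_2\ge\theta/2 .$$

Hence $\|PT\|_{HS}^2$ grows by at least $\theta^2/4$, and there are at most $4/\theta^2$ splits. At the end,

$$\|(I-P)T\|_{op}^2\le\|(I-P)TT^*\|_{HS}\le\theta .$$

Let $\varphi_1,\dots,\varphi_d:\Omega\to[-1,1]$. Replacing $\varphi_j$ by $P\varphi_j$ one index at a time, and using symmetry, gives

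$$|\langle W-\bar W,\varphi_1\otimes\dots\otimes\varphi_d\rangle|\le d\sqrt\theta=\eta^2/k^d .$$

For the first claim, take every $\varphi_j(i,a)=\mathbf 1[x_i=a]$. For the second, replace $\varphi_1(i,a)$ by the sign of $g_i(a;x)-f_{c(i)}(a;z(x))$. ∎

From now on, $N$ is large enough that $Lk/N\le\eta$ and $3d/N\le\eta$.

### 3.2 The role game

The *grid* consists of the states whose entries are multiples of $1/\lceil k/\eta\rceil$. Any state can be rounded to the grid without enlarging its support, while moving each role's distribution by at most $\eta$ in $\ell_1$.

A position of the *role game* consists of the last $m$ states. Action $a$ is *admissible* for role $c$ if its role score $\frac1m\sum_{r=1}^mf_c(a;z^{t-r})$ is within $\gamma/2$ of the highest. In each round an adversary chooses a grid state $y$ supported on admissible actions. The leaders then choose any grid state $l$. The new state is

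$$z^t=qy+(1-q)l,$$

and the payoff is $F(z^t)$. The initial states are roundings of $z(x^{1-m}),\dots,z(x^0)$.

This is a finite turn-based mean-payoff game. Such a game has a value $v$, and both players have optimal positional strategies [7]. Its size is bounded independently of $N$, so we may solve it by exhaustive search.

**Lemma 4.** *If $\|z(x)-z\|\le10\eta$, then $|u(x)-F(z)|\le\varepsilon/4$. Moreover, suppose that $\|z(x^s)-z^s\|\le10\eta$ in each of the last $m$ rounds. Then, for all but at most $\eta N$ agents $i$, the best response of $i$ is admissible for $c(i)$, and every action admissible for $c(i)$ is $\gamma$-best for $i$.*

*Proof.* The first error is at most $\eta^2+10d\eta\le\varepsilon/4$.

Next, $\frac Nd[u(a,x_{-i})-u(b,x_{-i})]$ is within $3d/N$ of $g_i(a;x)-g_i(b;x)$. Indeed, the tuples containing $i$ exactly once give the latter quantity up to $2(d-1)/N$. The tuples containing $i$ more than once contribute at most $(d-1)/N$.

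By Lemma 3 and Markov's inequality, for all but at most $\eta N$ agents the average of $\max_a|g_i(a;x^s)-f_{c(i)}(a;z(x^s))|$ over the last $m$ rounds is at most $\eta$. For these agents, differences of scores and differences of role scores agree up to

$$3d/N+2\eta+20(d-1)\eta<\gamma/2 .$$

Both assertions follow. ∎

### 3.3 How to lead without knowing the identities

Let $\chi_i=1$ if agent $i$ is br, and $\chi_i=0$ otherwise. Asking all agents to identify themselves at once could itself cross a point of no return. Algorithm 1 instead learns an identity only when that agent is prescribed something other than its best response. Until then, it counts the agent as a fraction $q$ of a br agent.

**Algorithm 1** OFFSET$(W,m,q,\gamma,\varepsilon)$

Compute the roles and an optimal strategy for the role game. Set $\pi_i=q$ for all $i$. In each round:

1. Compute the action $b_i$ that each agent $i$ would play if it were br.
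2. For each role $c$, let $y_c$ be the distribution of the $b_i$ in $C_c$, weighted by $\pi_i$ (any distribution if the weights vanish). Move all inadmissible mass to an admissible action, and round $y$ to the grid.
3. Let $l$ be the optimal reply to $y$, and advance the role game.
4. Prescribe actions $a_i$ so that, for all $c$ and $a$, the sum of $1-\pi_i$ over the agents of $C_c$ with $a_i=a$ is within 1 of $l_c(a)\sum_{i\in C_c}(1-\pi_i)$.
5. Each ah agent plays $a_i$. Whenever $a_i\ne b_i$, read $\chi_i$ from the observed action and set $\pi_i=\chi_i$.

For step 4, lay the weights end to end, cut the interval in the proportions $l_c$, and assign agents by their midpoints. All remaining choices are made by a fixed rule.

**Lemma 5.** *With probability $1-e^{-\Omega(N)}$, we have*

$$\sum_c\Big|\sum_{i\in C_c}(\chi_i-q)\Big|\le\eta N, \tag{1}$$

*and $\|z(x^t)-z^t\|\le10\eta$ in all rounds. In that case OFFSET has long-run utility at least $v-\varepsilon/4$.*

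*Proof.* Inequality (1) follows from Hoeffding's inequality.

List the agents in the order in which they are revealed, breaking ties by index. Label each by $(c(i),a_i,b_i)$ in the round of its revelation. An unrevealed agent has acted identically under both identities. Hence the next agent in the list, and its label, are determined by the identities revealed earlier.

For each label, the running sum of $\chi_i-q$ over agents with that label is therefore a martingale. It has at most $N$ increments, each bounded by 1. By the maximal Azuma inequality, with probability $1-e^{-\Omega(N)}$ all these sums stay within $\eta N/(Lk^2)$ forever. Assume this event. It implies that in every round

$$\sum_c\Big|\sum_{i\in C_c}(\pi_i-q)\Big|\le\eta N. \tag{2}$$

We prove the tracking bound by induction. Writing $\mathbf 1_a$ for a point mass, the action of agent $i$ is

$$\pi_i\mathbf 1_{b_i}+(1-\pi_i)\mathbf 1_{a_i}+(\chi_i-\pi_i)(\mathbf 1_{b_i}-\mathbf 1_{a_i}).$$

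Sum this over each role and compare with $|C_c|(qy_c+(1-q)l_c)$. The contributions to $\|z(x^t)-z^t\|$ are as follows.

- The last term vanishes unless $i$ is revealed in this round. By the martingale bounds it contributes at most $4\eta$.
- Moving inadmissible mass contributes at most $2\eta$, by Lemma 4.
- Rounding $y$ and carrying out step 4 contribute at most $\eta$ each.
- Replacing the total weights by $q|C_c|$ and $(1-q)|C_c|$ contributes at most $2\eta$, by (2).

The total is at most $10\eta$. The utility bound follows from Lemma 4. ∎

*Proof of Theorem 2.* The running time follows from the construction. By Lemma 5, it suffices to show $v\ge V_\gamma-\varepsilon/4$ when (1) holds.

Take a fully informed strategy that guarantees $V_\gamma$. We use it in the role game by simulating a play of the real team that satisfies $\|z(x^t)-z^t\|\le10\eta$.

When the adversary chooses $y$, distribute the br agents of each role according to $y_c$, up to one agent per action. Then switch the exceptional br agents of Lemma 4 to their best responses. All these actions are $\gamma$-best, so the informed strategy supplies a reply. Let $l$ be the rounded empirical state of that reply, chosen arbitrarily in roles with no ah agent.

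The two roundings cost at most $2\eta$, the exceptional agents cost at most $2\eta$, and (1) costs at most $2\eta$. So the invariant persists. By Lemma 4, the resulting strategy guarantees $V_\gamma-\varepsilon/4$. ∎

## 4. WHEN EVERY TEAM CAN BE LED

Leaders face two obstacles. First, the br agents of a role may all move to the same action, and the leaders must offset this herd. Second, br agents see only derivatives of $F$, so they can be held at a poor local maximum.

We handle the first obstacle by moving along logit equilibria, in which every attractive action already has room for the herd. We handle the second by filling the teammates' memory with several points of a segment that ends at the optimum.

### 4.1 From quadrature to leading

Let $\mathcal P_d$ be the cone of polynomials $h$ of degree at most $d$ with $h(0)=0$ and $h\ge0$ on $[0,1]$. Nodes $t_1,\dots,t_m\in(0,1)$, possibly repeated, form a *positive rule* for degree $d$ if

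$$\Lambda(h):=\frac1m\sum_{j=1}^mh'(t_j)>0\quad\text{for all nonzero }h\in\mathcal P_d .$$

The set $\{h\in\mathcal P_d:\max_{[0,1]}h=1\}$ is compact. A positive rule therefore has a constant $C$ such that

$$\max_{[0,1]}h\le C\Lambda(h)\quad\text{for all }h\in\mathcal P_d. \tag{3}$$

We use Browder's theorem [5]. If $Z$ is a nonempty compact convex subset of Euclidean space and $\Phi:[0,B]\times Z\to Z$ is continuous, then $\{(\beta,w):\Phi(\beta,w)=w\}$ has a connected subset that meets both $\beta=0$ and $\beta=B$.

**Proposition 6.** *Suppose there is a positive rule for degree $d$ with $m$ nodes, all in $[\tau,1-\tau]$. Then every $q<\tau/(k-1)$ is tolerable for $(k,d,m)$. The guarantee is attained by OFFSET, with a value of $\gamma$ that does not depend on the team.*

*Proof.* Choose $\alpha\in(0,1/k]$ with $q':=\tau(1-\alpha)/(k-1)>q$. Set $B=4Cd\ln(1/\alpha)/\varepsilon$, and choose $\gamma>0$ with $e^{-B\gamma}q'\ge q$. These constants do not depend on the roles, so we can now define $\eta$ and the role game from them.

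Let $z^*$ maximize $F$ over $Z$. Lemma 3 gives $F(z^*)\ge u^*-\varepsilon/4$. By Lemma 5, it suffices to prove $v\ge F(z^*)-\varepsilon/2$.

For $w\in Z$ define

$$\zeta^j(w)=(1-t_j)z^*+t_jw,\qquad G_c(a;w)=\frac1m\sum_{j=1}^mf_c(a;\zeta^j(w)).$$

*A starting point.* Let

$$w^0_c(a)=\alpha\,z_c^*(a)+\frac{1-\alpha}{k-1}\,(1-z_c^*(a)).$$

This is a state, and all its entries are at least $\alpha$. The entry $\zeta^j_c(w^0)(a)$ is an affine function of $z^*_c(a)$. It is at least $q'$ when $z_c^*(a)=0$, and at least $1-t_j\ge\tau\ge q'$ when $z_c^*(a)=1$. So all entries of every $\zeta^j(w^0)$ are at least $q'$.

*A path with room for the herd.* Define $\Phi$ by

$$\Phi(\beta,w)_c(a)=\frac{w_c^0(a)\,e^{\beta G_c(a;w)}}{\sum_bw_c^0(b)\,e^{\beta G_c(b;w)}} .$$

Suppose that $w=\Phi(\beta,w)$ with $\beta\in[0,B]$, and that $G_c(a;w)\ge\max_bG_c(b;w)-\gamma$. Then $w_c(a)\ge e^{-B\gamma}w_c^0(a)$, and so

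$$\zeta_c^j(w)(a)\ge e^{-B\gamma}q'\ge q\quad\text{for all }j. \tag{4}$$

The only fixed point at $\beta=0$ is $w^0$. By Browder's theorem and connectedness, there is a finite chain of fixed points $w^0,w^1,\dots,w^R$ with $\|w^r-w^{r-1}\|\le\eta$, whose last member has $\beta=B$. Put $w^r=w^R$ for $r>R$.

*Following the path.* Divide time into blocks $r=0,1,\dots$ of $m$ rounds each. The target for round $j$ of block $r$ is $\zeta=\zeta^j(w^r)$. The leaders answer $y$ with a rounding of

$$l=\frac{\zeta-qy}{1-q}.$$

If $\zeta$ gives mass at least $q$ to every admissible action, then $l$ is a state, and the resulting state is within $\eta$ of the target.

We verify this condition by induction. It holds in block 0 whatever the initial history, since all entries of the targets exceed $q$. In block $r\ge1$, the last $m$ rounds contain each index $j$ exactly once, from block $r$ or block $r-1$. The corresponding state is within $2\eta$ of $\zeta^j(w^r)$. The role scores are therefore within $2d\eta$ of $G_c(\cdot;w^r)$. An admissible action is thus within $\gamma/2+4d\eta\le\gamma$ of the maximum of $G_c(\cdot;w^r)$, and (4) applies.

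*The path ends near the optimum.* Write $w=w^R$ and

$$h(t)=F(z^*)-F((1-t)z^*+tw).$$

Then $h\in\mathcal P_d$. Within each role, $BG_c(a;w)$ equals $\ln(w_c(a)/w_c^0(a))$ up to a constant. Hence

$$\Lambda(h)=d\sum_{c,a}\mu_cG_c(a;w)\big(z_c^*(a)-w_c(a)\big)=\frac dB\sum_{c,a}\mu_c\big(z_c^*(a)-w_c(a)\big)\ln\frac{w_c(a)}{w_c^0(a)}\le\frac dB\ln\frac1\alpha .$$

The last step uses $w_c(a)/w^0_c(a)\le1/\alpha$ and the nonnegativity of relative entropy.

By (3), $h\le\varepsilon/4$ on all of $[0,1]$. From block $R$ onward, every payoff is therefore at least $F(z^*)-\varepsilon/4-d\eta\ge F(z^*)-\varepsilon/2$. ∎

In this regime there is no point of no return, up to $\varepsilon$. After any history, one round in which every ah agent avoids its best response reveals $\chi$. OFFSET can then restart with $\pi=\chi$, and its analysis needs only (1).

### 4.2 Positive rules

The next lemma, together with Proposition 6, proves all the positive statements of Theorem 1.

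**Lemma 7.** *A positive rule with $m$ nodes in $[\tau,1-\tau]$ exists in each of the following cases:*

*(a) $d=2$, any $m$, and any $0<\tau<1/2$;*

*(b) $d=3$, $m=2$, and $\tau=1/5$;*

*(c) $d$ even, any $0<\tau<\xi_d$, and all sufficiently large $m$.*

*Proof.* Write a nonzero $h\in\mathcal P_d$ as $h(t)=tP(t)$, where $P\ge0$ on $[0,1]$.

(a) Put every node at $\tau$. Since $P$ is affine, $\Lambda(h)=P(2\tau)>0$.

(b) Take the nodes $1/5$ and $3/4$. Checking $P=1,t,t^2$ shows that

$$\Lambda(h)=\tfrac14P(0.9)+\tfrac12P(0.95)+\tfrac14P(1).$$

This is positive, because $P$ has at most two roots.

(c) Choose distinct $s_1,\dots,s_d\in(\tau/\xi_d,1]$. The $(d/2)$-point Gauss–Legendre rule integrates $t\mapsto h'(s_it)$ exactly, so

$$\sum_{i,j}\frac{\omega_j}d\,h'(s_i\nu_j)=\frac1d\sum_i\frac{h(s_i)}{s_i}>0 .$$

The inequality is strict because $h$ cannot have $d+1$ roots. All nodes $s_i\nu_j$ lie in $[\tau,1-\tau]$.

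On the compact set $\{h\in\mathcal P_d:\max h=1\}$, the left side is bounded away from zero and $h'$ is uniformly bounded. For large $m$ we can therefore round the weights to multiples of $1/m$ that sum to 1, keeping the inequality strict. Repeating each node according to its weight gives the rule. ∎

## 5. WHEN A TEAM CANNOT BE LED

We now construct sets of suboptimal joint actions that the team can never leave, whatever the ah agents know or do.

Split the agents into a fixed number of nearly equal groups. Let the *cost* $Q$ be a fixed polynomial of degree at most $d$ in the fractions of each group that play each nonzero action. Expanding its monomials shows that $u=-\lambda Q$ is a team of order $d$, for some $\lambda>0$ independent of $N$.

For an agent in a group of size $n$, playing $b$ instead of 0 changes the cost by $(\partial_bQ+O(1/N))/n$. Here $\partial_bQ$ is the partial derivative in that group's fraction on $b$, evaluated at the joint action in question.

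Fix $0<q_0<q$. With probability tending to 1, at least a fraction $q_0$ of every group is br, and we assume this below. In both constructions everyone plays action 1 in the initial history, and $Q=0$ when everyone plays 0. It suffices to show that $Q$ stays above a positive constant independent of $N$.

### 5.1 Traps beyond the threshold

**Proposition 8.** *Let $n=\lfloor d/2\rfloor$ and $q>\xi_{2n}/(k-1)$. Then $q$ is not tolerable if $d=2$ and $m=1$, or if $d\ge3$ and $m$ is arbitrary.*

*Proof.* Choose $q_0<q$ and $\theta<1$ with $\nu_1=\xi_{2n}<\theta<(k-1)q_0$. Let

$$h_0(s)=\int_0^s(\theta-t)\prod_{j=2}^n(t-\nu_j)^2\,dt .$$

The Gauss–Legendre rule gives $h_0(1)=\omega_1(\theta-\nu_1)\prod_{j\ge2}(\nu_1-\nu_j)^2>0$. Since $h_0$ increases up to $\theta$ and then decreases, it is positive on $(0,1]$. For small $\kappa>0$, the polynomial $h(s)=h_0(s)-\kappa s$ is positive on $[q_0,1]$ and satisfies $h'\le-\kappa$ on $[\theta,1]$.

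Use a single group, and let $p_b$ be the fraction playing $b\ge1$. Put

$$s=\sum_{b\ge1}p_b,\qquad \delta_b=p_b-\frac s{k-1},\qquad D=\sum_{b\ge1}\delta_b^2 .$$

Then $\sum_b\delta_b=0$ and $\partial_bD=2\delta_b$. Call a joint action *bad* if $p_b\ge q_0$ for some $b\ge1$. At a bad joint action with $s<\theta$, some $\delta_b$ is at least $\rho:=q_0-\theta/(k-1)>0$. In that case $D\ge\rho^2$ and $\min_b\delta_b\le-\rho/k$.

For $d=2$, take $Q=h(s)+KD$. For large $K$, considering $s\ge\theta$ and $s<\theta$ separately shows that every bad joint action satisfies

$$\min_{b\ge1}\partial_bQ=h'(s)+2K\min_b\delta_b\le-\kappa .$$

For $d\ge3$, take $Q=h(s)+K(1-s)D$. In the same way, for large $K$ every bad joint action satisfies

$$\frac1{k-1}\sum_{b\ge1}\partial_bQ=h'(s)-KD\le-\kappa .$$

This second inequality can be summed over any number of rounds.

In either case, if the last $m$ joint actions are bad and $N$ is large, no br agent plays 0. The utility is symmetric and the br agents have identical pasts, so they all choose the same action. The next joint action is therefore bad. By induction, the cost is always at least $\min_{[q_0,1]}h>0$. ∎

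### 5.2 Three-way interactions and short memory

With $m=1$, leaders can show their teammates only one point of a segment at a time. The following cubic cost exploits this. Once the team is away from the optimum, some group always has a reason to stay away.

**Proposition 9.** *For $d\ge3$ and $m=1$, no $q>0$ is tolerable.*

*Proof.* Fix $0<q_0<q$. Put $r_j=2^jq_0$, and choose $J$ with $r_J\ge2$. Use $J+1$ groups, and let $p_j$ be the fraction of group $j$ that does not play 0. Define

$$s_j=\sum_{i>j}p_i,\qquad e_j=r_j-s_j+p_j,\qquad Q=\sum_{j=1}^JK_j\,(s_j+2p_j)\,e_j^2 .$$

Differentiating, and using $s_{j-1}=s_j+p_j$, gives

$$\frac{\partial Q}{\partial p_j}=H_j+\sum_{i<j}U_i,\qquad H_j=2K_je_j(r_j+3p_j),\qquad U_i=K_ie_i(r_i-3s_{i-1}),$$

where $H_{J+1}=0$. Set $K_1=1$. For $j<J$, choose $K_{j+1}>0$ so small that $|H_{j+1}|\le K_jr_j^2/64$ on all of $[0,1]^{J+1}$.

We claim that whenever $s_0\ge q_0$, the cost is positive and some partial derivative is negative.

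Let $j\ge1$ be the first index with $e_j\notin[0,r_j/4]$. It exists because $e_J\ge r_J-1>r_J/4$. For $0\le i<j$ we have $s_i\ge\frac34r_i$. For $i=0$ this follows from the assumption, and otherwise from $s_i=r_i+p_i-e_i$. Consequently,

$$r_i-3s_{i-1}\le-r_i/8\qquad\text{for }1\le i\le j .$$

In particular, $U_i\le0$ for $i<j$. There are two cases.

- If $e_j<0$, then $\partial Q/\partial p_j\le H_j<0$.
- If $e_j>r_j/4$, then $U_j\le-K_jr_j^2/32$, so $\partial Q/\partial p_{j+1}\le U_j+H_{j+1}<0$.

In both cases $Q\ge K_js_{j-1}e_j^2>0$. This proves the claim.

By compactness, there is a $\kappa>0$ such that $Q\ge\kappa$ and $\min_j\partial Q/\partial p_j\le-\kappa$ whenever $s_0\ge q_0$. After such a joint action, for large $N$, all br agents of some group avoid action 0. Then $s_0\ge q_0$ again, and the cost stays at least $\kappa$ forever. ∎

Propositions 8 and 9 complete the proof of Theorem 1. For odd $d\ge3$, Lemma 7 and Proposition 8 place the long-memory threshold between $\xi_{d+1}/(k-1)$ and $\xi_{d-1}/(k-1)$. It is thus $\Theta(1/(kd^2))$ for every $d\ge3$.

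## 6. RELATED WORK

Stone, Kaminka and Rosenschein [15] studied leading a single br teammate, including one with bounded memory. Agmon and Stone [2] showed that the optimum may be unreachable with several teammates. Agmon, Barrett and Stone [1] added uncertain identities, and observed that a deviation from best response reveals an ah agent. Step 5 of OFFSET uses this observation. These papers treat explicit utility matrices, whereas we treat succinct dense teams and allow an additive error. Wang *et al.* [17] study teams with varying numbers of controlled agents by reinforcement learning.

The closest precedent for Theorem 1 is the work of Balcan, Blum and Mansour [3, 4]. In their advertising model, a random fraction of the players temporarily follows fixed advice while the others settle into an equilibrium. For party affiliation games of high degree they find a threshold at one half, which is also our value at $k=d=2$. Their result covers sparser graphs than ours. Ours covers arbitrary dense interactions, any number of actions, and simultaneous responses. The factor $k-1$, the collapse at order three and the Gauss–Legendre thresholds have, to our knowledge, no earlier counterpart.

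Durand, Como and Fagnani [6] ask which agents must be forced to act in order to move a network coordination game. Iacopini *et al.* [10] examine how group interactions affect critical mass in the naming game, using simulations and mean-field analysis. Zhang, Du and Dong [18] give conditions under which one player can steer regularized learners in a given game. We ask instead for a fraction of leaders that works for every team in a class.

Several of our tools are borrowed. The roles come from weak regularity [9]. The path in Proposition 6 adapts the logit homotopy of McKelvey and Palfrey [12]. Averaging gradients along a segment to remove poor local optima is related to non-oblivious local search [11, 8, 19]; here the teammates' own memory does the averaging. The polynomial $h_0$ follows the classical extremal arguments for Gaussian quadrature [16]. A short proof of Browder's theorem appears in [13].

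## 7. CONCLUSIONS AND FUTURE WORK

We determined the critical mass of leaders in large dense teams in three settings: pairwise interactions with one round of memory, higher orders with one round of memory, and even orders $d\ge4$ in the limit of long memory. Above the critical mass, leaders who do not know one another can bring every sufficiently large team close to its optimum from any start. Below it, some teams stay trapped even when all identities are known.

These results are asymptotic and worst-case. The loss in a trap is independent of $N$, but it may be small. The running time of OFFSET and the required team size grow very quickly with $1/\varepsilon$, and we have not optimized the transient cost of leading. The exact long-memory threshold remains open for odd $d$, and for $d=2$ with $k\ge3$. It would also be valuable to find the least memory that gives a positive threshold at each order, and to extend the thresholds to sparse teams.

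## 8. REFERENCES

[1] N. Agmon, S. Barrett, and P. Stone. Modeling uncertainty in leading ad hoc teams. In *Proc. of AAMAS*, 2014.

[2] N. Agmon and P. Stone. Leading ad hoc agents in joint action settings with multiple teammates. In *Proc. of AAMAS*, 2012.

[3] M.-F. Balcan, A. Blum, and Y. Mansour. Improved equilibria via public service advertising. In *Proc. of SODA*, 2009.

[4] M.-F. Balcan, A. Blum, and Y. Mansour. Circumventing the price of anarchy: Leading dynamics to good behavior. *SIAM J. Computing*, 42(1):230–264, 2013.

[5] F. E. Browder. On continuity of fixed points under deformations of continuous mappings. *Summa Brasiliensis Mathematicae*, 4:183–191, 1960.

[6] S. Durand, G. Como, and F. Fagnani. Controlling network coordination games. arXiv:1912.07859, 2019.

[7] A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *Int. J. Game Theory*, 8:109–113, 1979.

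[8] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Computing*, 43(2):514–542, 2014.

[9] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2):175–220, 1999.

[10] I. Iacopini, G. Petri, A. Baronchelli, and A. Barrat. Group interactions modulate critical mass dynamics in social convention. arXiv:2103.10411, 2021.

[11] S. Khanna, R. Motwani, M. Sudan, and U. Vazirani. On syntactic versus computational views of approximability. *SIAM J. Computing*, 28(1):164–191, 1998.

[12] R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10(1):6–38, 1995.

[13] E. Solan and O. N. Solan. Browder's theorem through Brouwer's fixed point theorem. *American Mathematical Monthly*, 130, 2023.

[14] P. Stone, G. A. Kaminka, S. Kraus, and J. S. Rosenschein. Ad hoc autonomous agent teams: Collaboration without pre-coordination. In *Proc. of AAAI*, 2010.

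[15] P. Stone, G. A. Kaminka, and J. S. Rosenschein. Leading a best-response teammate in an ad hoc team. In *Agent-Mediated Electronic Commerce*, pages 132–146, 2010.

[16] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[17] C. Wang, A. Rahman, I. Durugkar, E. Liebman, and P. Stone. N-agent ad hoc teamwork. In *Proc. of NeurIPS*, 2024.

[18] H. Zhang, S. Du, and R. Dong. A controllability perspective on steering follow-the-regularized-leader learners in games. arXiv:2603.27081, 2026.

[19] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *Proc. of ICML*, 2022.
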